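\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{charter}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\winning}{\mathcal{W}}
\newcommand{\losing}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ones}{\mathbf{1}}

\title{How many losing coalitions are needed to certify\\ the dimension of a simple game?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kober and Weltge (2021) used $15$ losing coalitions and two weight vectors to prove that the voting rule of the EU council has dimension at least $8$.
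We ask how much of the dimension of a simple game with $n$ members can be hidden from proofs of this kind.

For $2\le k\le 2^{n/6}$ and $n^3\le t\le 2^n$, we show that the largest dimension of a game in which no $kt$ losing coalitions rule out dimension $k$ is $\Theta(kn/\log t)$.
We also construct games of dimension $\Omega(n)$ whose fractional dimension, the best bound obtainable from one weight vector, is at most $3$.
This ratio is the largest possible up to a constant factor.
\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{simple game} on a set $M$ of $n$ members is a family $\winning$ of subsets of $M$ that is closed under taking supersets.
Its elements are the \emph{winning coalitions}, and all other subsets of $M$ are \emph{losing}.
The game is \emph{weighted} if there are $a\in\R^M_{\ge0}$ and $\beta\in\R$ such that $C$ wins exactly when $\sum_{i\in C}a_i\ge\beta$.
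The \emph{dimension} $\dim(\winning)$ is the least $k$ for which $\winning$ is an intersection of $k$ weighted games, see~\cite{TZ}.
A game is \emph{complete} if its members can be ranked so that a winning coalition stays winning when one of its members is replaced by an outsider of at least the same rank.

The voting rule of the EU council under the Treaty of Lisbon is a complete game whose dimension took a decade to determine.
For the population data of 2014, Kurz and Napel~\cite{KN} proved the lower bound $7$, Kober and Weltge~\cite{KW} raised it to $8$, and Ley, Merkert, and Strautz~\cite{LMS} recently found a representation by $8$ weighted games.
This game has more than seven million maximal losing coalitions, but the proof in~\cite{KW} needs only $15$ of them.
It views the dimension as the chromatic number of a hypergraph on the losing coalitions, selects a small subhypergraph, and excludes a $7$-coloring in two cases, each of which is settled by putting weights on the nodes.
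The same strategy succeeds for later population data~\cite{LMS}.
The exponential lower bounds in~\cite{TZ,OKM} are economical as well: they use one losing coalition per weighted game.

Does the dimension always show on a few losing coalitions, and if not, how much of it does?
To make this precise, we say that a game \emph{rejects} the coalitions that are losing in it.

\begin{definition}
A family $\calN$ of losing coalitions of $\winning$ is \emph{$k$-separable} if there are $k$ weighted games, each containing $\winning$, such that every coalition in $\calN$ is rejected by at least one of them.
We write $D(n,k,s)$ for the largest dimension of a simple game with $n$ members in which every family of at most $s$ losing coalitions is $k$-separable.
\end{definition}

The non-separable sets of~\cite{KW}, which are the hyperedges above, are the families that are not $1$-separable.
A proof of $\dim(\winning)>k$ by a subhypergraph on $s$ nodes amounts to a family of $s$ losing coalitions that is not $k$-separable.
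For $k=1$, small families always suffice: the pairs $(a,\beta)$ that accept $\winning$ and reject a given coalition form a convex set in $\R^{n+1}$, so Helly's theorem gives $D(n,1,n+2)=1$.
Our main result shows what happens for larger $k$.
Throughout, $\log$ denotes the binary logarithm.

\begin{thm}\label{thm:local}
There is a constant $c>0$ such that, for all integers $n,k,t$ with $2\le k\le2^{n/6}$ and $n^3\le t\le2^n$,
\[
	c\cdot\frac{kn}{\log t}\ \le\ D(n,k,kt)\ \le\ 4\cdot\frac{kn}{\log t}.
\]
The lower bound is attained by complete games.
\end{thm}

Thus, on polynomially many losing coalitions, a game can look two-dimensional although its dimension is of order $n/\log n$, and no larger order is possible.
At the other end of the range, for every fixed $K\ge3$ and large $n$ there is a game of dimension at least $K$ in which $2^{\Omega(n/K)}$ losing coalitions are needed just to exclude dimension two.

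The same construction determines the strength of the weighting argument.

\begin{definition}
The \emph{fractional dimension} $\dim^*(\winning)$ is the largest total weight of a nonnegative weight vector on the losing coalitions for which every weighted game containing $\winning$ rejects coalitions of total weight at most $1$.
\end{definition}

Clearly $\dim^*(\winning)\le\dim(\winning)$.
Bounds of this type are computed in~\cite{LMS}, where an $8$-chromatic subhypergraph for the data of 2020 has fractional chromatic number $20/3$.

\begin{thm}\label{thm:fractional}
There is a constant $c>0$ such that the following holds for all $n\ge6$.
\begin{itemize}
\item[(i)] For every $\eps\in(0,\frac12]$, some complete game with $n$ members has fractional dimension at most $2+\eps$ and dimension at least $cn/\log(1/\eps)$.
\item[(ii)] For $3\le k\le2^{n/6}$, the largest dimension of a game with $n$ members and fractional dimension at most $k$ lies between $ckn$ and $kn$.
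\end{itemize}
\end{thm}

The upper bounds in both theorems follow from standard sampling and covering arguments~\cite{BEHW,Lovasz}.
Our contribution is a construction that matches them.
The constants are not optimized, and the results are asymptotic: they say nothing about bodies of the size of the EU council.

For abstract graphs, it is classical that the chromatic number is bounded neither by that of small subgraphs~\cite{Erdos} nor in terms of the fractional chromatic number.
The Borsuk and Kneser graphs are well-known examples, see~\cite{Matousek}, and the geometry of the former guides our construction.
However, finding such a graph inside the hypergraph of a game would not be enough, since we have to control all losing coalitions and hyperedges of all sizes.
The closest result on linear separation that we know of is due to Averkov, Hojny, and Schymura~\cite{AHS}.
They show that the number of inequalities needed to separate the standard simplex from the rest of $\Z^4$ is not certified by any finite set of outside points.
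In the cube a finite certificate always exists, and the question becomes one of size.
Certificates also govern the complexity of query learning~\cite{HPRW}, where conditional hardness results for unions of halfspaces were obtained in~\cite{AHHP}.
Those certificates count points of both labels, whereas here all winning coalitions may be used for free.

\paragraph{Outline.}
In Section~\ref{sec:strategy} we prove the upper bounds and reduce the lower bounds to the existence of certain subsets of the cube.
These sets should be well described by a random pair of inequalities, yet require many inequalities for an exact description.
We construct them in Section~\ref{sec:construction} and verify the two properties in Sections~\ref{sec:pair} and~\ref{sec:many}.

\section{Strategy}\label{sec:strategy}

It is convenient to drop monotonicity for a while and to work with arbitrary subsets of the cube, as in~\cite{Jeroslow}.

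\begin{definition}
Let $\emptyset\ne X\subsetneq\{0,1\}^N$.
An affine function $f$ on $\R^N$ is \emph{valid} if it is nonnegative on $X$, and it \emph{rejects} $x$ if $f(x)<0$.
We let $\dim(X)$ be the least number of valid functions that together reject all of $\{0,1\}^N\setminus X$.
An \emph{$\eps$-pair} for $X$ is a random pair of valid functions such that each $x\in\{0,1\}^N\setminus X$ is rejected by at least one of the two with probability at least $1-\eps$.
\end{definition}

If $X$ has an $\eps$-pair, then independent repetition shows that $\dim(X)\le2+2N/\log(1/\eps)$.
Both theorems rest on the fact that this simple bound has the right order for every $\eps$.

\begin{prop}\label{prop:main}
There is a constant $c_0>0$ such that for all $N\ge1$ and $\eps\in(0,\frac12]$ there is a set $\emptyset\ne X\subsetneq\{0,1\}^N$ that has an $\eps$-pair and satisfies $\dim(X)\ge c_0N/\log(1/\eps)$.
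\end{prop}

The next lemma turns several copies of such a set into one game.
It combines two familiar devices: encoding a function in the ties of a weighted game (see~\cite{TZ}, and~\cite{Han} for a recent use), and keeping points apart by parity~\cite{Jeroslow,TZ}.

\begin{lemma}\label{lem:game}
Let $\emptyset\ne X\subsetneq\{0,1\}^N$, $1\le q\le2^{N-1}$, and $n\ge6N$.
There are a complete game $\winning$ with $n$ members, a partition of its losing coalitions into classes $\losing_1,\dots,\losing_q$, and a map $\pi$ from its losing coalitions to $\{0,1\}^N\setminus X$ such that
\begin{itemize}
\item[(i)] $\dim(\winning)\ge q\dim(X)$, and
\item[(ii)] for every valid function $f$ and every $j$, some weighted game containing $\winning$ rejects all $L\in\losing_j$ with $f(\pi(L))<0$.
\end{itemize}
\end{lemma}
\begin{proof}
For $i=1,\dots,2N$, take one \emph{large} member of weight $2\cdot3^i$ and two \emph{small} members of weight $3^i$.
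All other members get weight $0$.
Let $a(C)$ be the weight of a coalition $C$, and let $\beta\coloneqq\sum_{i=1}^{2N}2\cdot3^i$.
If $\sum_i\eta_i3^i=0$ for integers $|\eta_i|\le2$, then all $\eta_i$ vanish, since the first nonzero one would be divisible by $3$.
Hence $a(C)=\beta$ if and only if, from each triple, $C$ contains either just the large member or just the two small ones.
We call such a coalition a \emph{tie}.

For any coalition $C$, let $(x(C),\omega(C))\in\{0,1\}^N\times\{0,1\}^N$ record which large members belong to it.
Fix distinct $\omega_1,\dots,\omega_q\in\{0,1\}^N$, each with an even number of ones.
We declare $C$ to be losing if $a(C)<\beta$, or if $C$ is a tie with $x(C)\notin X$ and $\omega(C)=\omega_j$ for some $j$.
In the second case we put $C$ into $\losing_j$ and set $\pi(C)\coloneqq x(C)$.
In the first case, the class of $C$ and $\pi(C)$ are arbitrary.
Members of weight $0$ never affect the outcome, and any change that increases the weight of a winning coalition leaves it winning.
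Moreover, members of equal weight are interchangeable.
So we have defined a complete simple game $\winning$.

For (ii), consider the coalitions $C$ that satisfy
\[
	f(x(C))+\lambda\,\|\omega(C)-\omega_j\|_1+\lambda'\,(a(C)-\beta)\ge0.
\]
The left-hand side is affine in the incidence vector of $C$.
If first $\lambda$ and then $\lambda'$ is chosen large enough, this is a weighted game that contains $\winning$ and rejects all coalitions of weight less than $\beta$.
It also rejects the ties with $\omega(C)=\omega_j$ and $f(x(C))<0$.

For (i), write $\winning$ as an intersection of weighted games.
Every $(x,\omega)\in\{0,1\}^{2N}$ belongs to exactly one tie without members of weight $0$.
On these ties, each of the weighted games is given by an affine inequality $F(x,\omega)\ge0$.
No such $F$ is negative at both $(x,\omega_j)$ and $(x',\omega_{j'})$ with $j\ne j'$.
Indeed, exchanging an entry in which $\omega_j$ and $\omega_{j'}$ differ preserves the sum of the two values, and it produces two winning ties because both parities become odd.
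On the other hand, for each $j$ the functions $F(\cdot,\omega_j)$ are valid and together reject $\{0,1\}^N\setminus X$, so at least $\dim(X)$ of them are negative somewhere on the cube.
\end{proof}

We can now derive the two theorems from Proposition~\ref{prop:main}.
In both proofs we use
\begin{equation}\label{eq:Nq}
	N\coloneqq\lfloor n/6\rfloor\qquad\text{and}\qquad q\coloneqq\max\{1,\lfloor k/4\rfloor\}.
\end{equation}
For $2\le k\le2^{n/6}$, these satisfy $N\ge n/12$ and $k/8\le q\le2^{N-1}$.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
For the lower bound, take $X$ from Proposition~\ref{prop:main} with $\eps=1/(9t)$ and apply Lemma~\ref{lem:game}.
The resulting game has dimension at least $c_0qN/\log(9t)=\Omega(kn/\log t)$.
By the union bound, any $8t$ points outside $X$ are rejected by some pair of valid functions.
Hence every family of at most $8t$ coalitions from one class $\losing_j$ is $2$-separable.
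Now let $\calN$ consist of at most $kt\le8qt$ losing coalitions.
It can be split into
\[
	\sum_{j=1}^q\left\lceil\frac{|\calN\cap\losing_j|}{8t}\right\rceil\le2q-1
\]
such families.
As $2(2q-1)\le k$, it is $k$-separable.

For the upper bound, suppose that every family of at most $kt$ losing coalitions of $\winning$ is $k$-separable.
Let $\calN$ be any nonempty family of losing coalitions.
We claim that some $k$ weighted games containing $\winning$ together reject all but at most an $n^2/t$ fraction of $\calN$.
Assume otherwise, and draw $kt$ coalitions from $\calN$ uniformly and independently.
There are at most $2^{n^2}$ weighted games on $n\ge2$ members~\cite{Muroga}.
Therefore the sample is $k$-separable with probability at most
\[
	2^{kn^2}(1-n^2/t)^{kt}\le(2/e)^{kn^2}<1,
\]
a contradiction.
We start with all losing coalitions and apply the claim repeatedly to those not yet rejected.
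Since $n^2/t\le t^{-1/3}$, none is left after $\lfloor3n/\log t\rfloor+1\le4n/\log t$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fractional}]
Let $\winning$ arise by Lemma~\ref{lem:game} from a set that has an $\eps'$-pair, and let $w$ be a weight vector as in the definition of $\dim^*(\winning)$.
For each $j$ we obtain a random pair of weighted games containing $\winning$ that rejects each coalition of $\losing_j$ with probability at least $1-\eps'$.
The rejected weight is never more than $2$, so taking expectations gives $(1-\eps')\,w(\losing_j)\le2$.
Thus
\[
	\dim^*(\winning)\le\frac{2q}{1-\eps'}.
\]
Part~(i) follows from Proposition~\ref{prop:main} with $N=\lfloor n/6\rfloor$, $\eps'=\eps/3$, and $q=1$.
For the lower bound in~(ii), use $\eps'=1/3$ and~\eqref{eq:Nq}, and note that $3q\le k$.

By linear programming duality, $\dim^*(\winning)$ is the fractional optimum of the set cover problem whose integral optimum is $\dim(\winning)$.
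For a ground set of size at most $2^n$, the ratio of the two is at most $1+\ln2^n$, see~\cite{Lovasz}.
This is at most $n$ for $n\ge6$.
\end{proof}

It remains to prove Proposition~\ref{prop:main}.
Picture a small box around the origin of $\R^d$, with all points to be rejected lying far away from it.
A random slab around the box misses any given far point with high probability.
However, any $k$ linear forms with $k$ much smaller than $d$ should nearly vanish at some far point.
There are two obstacles to realizing this picture in a cube of dimension $O(d\log(1/\eps))$.
First, there must be no points at intermediate distance.
Second, the extra coordinates that enforce this gap must not give valid inequalities an easier way to recognize the far points.

\section{The construction}\label{sec:construction}

We will use the existence of good low-density parity-check codes in the following form.

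\begin{lemma}[{Gallager~\cite[Chapter~2]{Gallager}}]\label{lem:code}
There are constants $\delta>0$ and $d_0\ge6$ such that for every $d\ge d_0$ divisible by $6$ there are $6$-element sets $S_1,\dots,S_{d/2}\subseteq\{1,\dots,d\}$ with the following properties.
Every element lies in exactly three of the sets, and every nonempty subset of $\{1,\dots,d\}$ that meets each $S_r$ in an even number of elements has size at least $\delta d$.
\end{lemma}

Fix such a $d$, such sets, and an integer $m\ge30$.
We first describe a set of integer points and pass to the cube afterwards.
An integer point $z$ consists of $d$ \emph{blocks}, each with its own variables
\[
	y_0,\dots,y_m\in\Z^5\qquad\text{and}\qquad u_0,\dots,u_{2m-1}\in\Z.
\]
The \emph{value} of block $b$ is the linear form $\ell_b\coloneqq\sum_{i=0}^{2m-1}2^iu_i$ in the variables of that block.
Let $\sigma(y)$ denote the sum of the entries of $y\in\Z^5$.
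We define a list $\Phi$ of linear forms.
For each block, it contains
\begin{itemize}
\item[(a)] each of the $7m+5$ scalar variables,
\item[(b)] $2(y_{i,j_1}+y_{i,j_2}-y_{i,j_3})$ for $0\le i\le m$ and $j_1,j_2,j_3\in\{1,\dots,5\}$ with $j_1<j_2$, and
\item[(c)] $6u_i-\sigma(y_i)+2\sigma(y_{i+1})$ for $0\le i\le m-1$.
\end{itemize}
In addition, it contains the forms
\begin{itemize}
\item[(d)] $\sum_{b\in S_r}\ell_b$ for $1\le r\le d/2$.
\end{itemize}
The length of the list is $|\Phi|=(58m+55)d+d/2\le60dm$.

\begin{definition}
An integer point $z$ is \emph{feasible} if $|\varphi(z)|\le2$ for all $\varphi\in\Phi$.
A feasible point is \emph{near} if $|\ell_b(z)|\le1$ for all blocks $b$, and \emph{far} otherwise.
\end{definition}

Note that $0$ is near and that the negative of a near point is near.
We first check that far points deserve their name.

\begin{lemma}\label{lem:gap}
Every far point $z$ has at least $\delta d$ blocks $b$ with $|\ell_b(z)|\ge2^m-1$.
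\end{lemma}
\begin{proof}
Consider one block, and let $y$ be one of $y_0,\dots,y_m$.
The forms~(b) with $j_3\in\{j_1,j_2\}$ show that $y\in\{0,\pm1\}^5$.
The vector $y$ cannot have both an entry $1$ and an entry $-1$, since a third entry $\eta$ would have to satisfy $|\eta+2|\le1$ and $|\eta-2|\le1$.
If two entries equal $1$, then~(b) forces all entries to equal $1$, and likewise for $-1$.
So, up to sign, $y$ is zero, a unit vector, or the all-ones vector $\ones$.
In particular $\sigma(y_i)\in\{0,\pm1,\pm5\}$, and there are $\tau_i\in\{0,\pm1\}$ with $|\sigma(y_i)-6\tau_i|\le1$.

The forms~(c) now give $6\,|u_i-\tau_i+2\tau_{i+1}|\le5$.
Hence $u_i=\tau_i-2\tau_{i+1}$ for $i<m$, and
\[
	\sum_{i=0}^{m-1}2^iu_i=\tau_0-2^m\tau_m.
\]
It follows that for each block $b$ there is an integer $\nu_b$ with $|\ell_b(z)-2^m\nu_b|\le1$.

By~(d), we have $2^m\,|\sum_{b\in S_r}\nu_b|\le8$, and so $\sum_{b\in S_r}\nu_b=0$ for all $r$.
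Since $z$ is far, $\nu\ne0$.
After dividing $\nu$ by the greatest common divisor of its entries, the positions of the odd entries form a nonempty set that meets each $S_r$ in an even number of elements.
By Lemma~\ref{lem:code}, at least $\delta d$ entries of $\nu$ are nonzero.
\end{proof}

The point of the vectors $y_i$ is that the carries $\tau_i$ are not linear functions of the variables.
The vector $\ones$ has carry $1$, but it is the sum of five unit vectors, each of carry $0$.
This allows us to cross the gap by adding up near points.
Let $P_b$ be the set of near points that vanish outside block $b$.
Let $U_b$ be the set of the $2^m$ integer points in which the variables $u_m,\dots,u_{2m-1}$ of block $b$ lie in $\{0,1\}$ and all other variables vanish.

\begin{lemma}\label{lem:sum}
Every point of $U_b$ is a sum of at most $12\cdot4^m$ points of $P_b$, with repetitions allowed.
\end{lemma}
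\begin{proof}
All points in this proof vanish outside block $b$.
Such a point is near as soon as $|\ell_b|\le1$ and the bounds for (a)--(c) hold, since the bounds for~(d) then follow.
Let $E_i$ be the unit vector of the variable $u_i$.
Put $g_0\coloneqq E_0$ and $g_i\coloneqq E_i-2E_{i-1}$ for $1\le i\le2m-1$, so that $\ell_b(g_i)\in\{0,1\}$.

For $i>m$, the forms (b) and~(c) vanish at $g_i$, and so $g_i\in P_b$.
For $i\le m$, change $g_i$ by setting $y_i=\ones$.
At the new point, the forms~(b) take values in $\{0,2\}$.
The forms~(c) with indices $i$ and $i-1$, where they exist, take the values $6-5=1$ and $-12+10=-2$, and the others vanish.
So this point lies in $P_b$.
The five points in which $y_i$ is the negative of a unit vector and all other variables vanish also lie in $P_b$.
The sum of these six points is $g_i$.

Since $E_i=\sum_{j=0}^i2^{i-j}g_j$, the point $E_i$ is a sum of at most $6\cdot2^{i+1}$ points of $P_b$.
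Adding these bounds for $m\le i\le2m-1$ gives the claim.
\end{proof}

We now pass to the cube $\{0,1\}^{4|\Phi|}$, in which each form $\varphi\in\Phi$ has its own \emph{group} of four coordinates.
A point $x$ of the cube is a \emph{lift} of an integer point $z$ if, for every $\varphi\in\Phi$, it has exactly $2+\varphi(z)$ ones in the group of $\varphi$.
An integer point has a lift if and only if it is feasible.
Our set is
\[
	X_{d,m}\coloneqq\{x\in\{0,1\}^{4|\Phi|} : x\text{ is a lift of a near point}\}.
\]
For any $x$ in the cube, the groups of type~(a) determine an integer point $z(x)$, the only one of which $x$ can be a lift.
The map $x\mapsto z(x)$ is affine.
Thus the lifts are the solutions in the cube of a system of affine equations, one for each group.
A generic linear combination of these equations yields an affine function $h$ whose zeros in the cube are exactly the lifts.

\section{Proof that a random pair suffices}\label{sec:pair}

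Given $\eps\in(0,\frac12]$, set
\begin{equation}\label{eq:m}
	s\coloneqq\lceil\delta^{-1}\ln(2/\eps)\rceil\qquad\text{and}\qquad m\coloneqq\max\{30,\lceil\log(1+2s/\eps)\rceil\}.
\end{equation}
Note that $m=O(\log(1/\eps))$, independently of $d$.

\begin{lemma}\label{lem:pair}
For $m$ as in~\eqref{eq:m}, the set $X_{d,m}$ has an $\eps$-pair.
\end{lemma}
\begin{proof}
Choose blocks $b_1,\dots,b_s$ and numbers $\theta_1,\dots,\theta_s\in[-1,1]$ uniformly and independently, and let
\[
	F(x)\coloneqq\lambda h(x)+\sum_{i=1}^s\theta_i\,\ell_{b_i}(z(x)).
\]
Here $\lambda$ is so large that $|F(x)|>s$ for every outcome and every $x$ in the cube that is not a lift.
On $X_{d,m}$ we have $|F|\le s$.
So the functions $s+F$ and $s-F$ are valid, and together they reject every point that is not a lift.

Let $x$ be a lift of a far point $z$.
By Lemma~\ref{lem:gap}, except with probability at most $(1-\delta)^s\le\eps/2$, there is an index $i$ with $|\ell_{b_i}(z)|\ge2^m-1$.
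Fix the blocks, such an index $i$, and all $\theta_j$ with $j\ne i$.
Then $F(x)$ is uniformly distributed on an interval of length at least $2(2^m-1)$.
Hence $|F(x)|\le s$ holds with conditional probability at most $s/(2^m-1)\le\eps/2$.
\end{proof}

\section{Proof that no short description exists}\label{sec:many}

\begin{lemma}\label{lem:many}
We have $\dim(X_{d,m})>10^{-5}d$.
\end{lemma}
\begin{proof}
Let $f_1,\dots,f_k$ be valid functions, where $k\le10^{-5}d$.
We will find a lift of a far point that none of them rejects.
To this end, we split each $f_i$ into a part that depends only on the integer point and a nonnegative part that depends on the choice of the lift.
We then choose the lift so as to make the second part large, and the point so as to make the first part small.

\medskip\noindent\emph{Splitting the functions.}
Fix $i$, and let $c_j$ be the coefficient of $x_j$ in $f_i$.
Let $x^i$ be a lift of $0$ that, in each group, has its two ones at two coordinates with the smallest coefficients.
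For each $\varphi\in\Phi$, choose a number $\mu_\varphi$ between the second and the third smallest coefficient in its group.
Define the linear form $\alpha_i\coloneqq\sum_{\varphi}\mu_\varphi\varphi$, and put $\gamma_{ij}\coloneqq|c_j-\mu_\varphi|$ for $j$ in the group of $\varphi$.
By the choice of $x^i$, we have $(c_j-\mu_\varphi)(x_j-x^i_j)=\gamma_{ij}|x_j-x^i_j|$ for $x_j\in\{0,1\}$.
Summing over all coordinates gives
\begin{equation}\label{eq:split}
	f_i(x)=f_i(x^i)+\alpha_i(z)+\sum_j\gamma_{ij}\,|x_j-x^i_j|\qquad\text{for every lift $x$ of a point $z$.}
\end{equation}
Since $0$ is near, $f_i(x^i)\ge0$.
In the group of each form $\varphi$, fix a coordinate $j(i,\varphi)$ that maximizes $\gamma_{ij}$, and let $\Gamma_i(\varphi)$ be this maximum.

\medskip\noindent\emph{Choosing how to lift.}
A \emph{prescription} selects one coordinate in each group and assigns it a value in $\{0,1\}$.
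We say that $\varphi$ is \emph{good for $i$} if the coordinate selected in its group is $j=j(i,\varphi)$ and the assigned value is $1-x^i_j$.
We claim that there are a prescription and a set $\Psi\subseteq\Phi$ of at most $4096k$ forms such that
\begin{equation}\label{eq:good}
	\sum_{\varphi\notin\Psi}\Gamma_i(\varphi)\ \le\ 16\sum_{\varphi\text{ good for }i}\Gamma_i(\varphi)\qquad\text{for }i=1,\dots,k.
\end{equation}

Choose a prescription uniformly at random.
For fixed $i$, the forms are good for $i$ independently, each with probability $1/8$.
Order them by nonincreasing $\Gamma_i$.
Let $T_i$ be the largest $T$ such that fewer than $T/16$ of the first $T$ forms are good for $i$, and let $T_i=0$ if there is no such $T$.
By Chernoff's bound, a given $T$ has this property with probability at most $e^{-T/64}$.
Thus
\[
	\mathbb{E}[T_i]\le\sum_{T\ge1}Te^{-T/64}=\frac{1}{4\sinh^2(1/128)}\le4096.
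\]
Fix a prescription with $\sum_iT_i\le4096k$, and let $\Psi$ be the union over $i$ of the first $T_i$ forms in the $i$-th order.
In every initial segment of the $i$-th order, the number of forms outside $\Psi$ is at most $16$ times the number of forms that are good for $i$.
Indeed, a segment of length at most $T_i$ lies in $\Psi$, and for longer segments this follows from the definition of $T_i$.
As $\Gamma_i$ is a nonnegative combination of the indicator functions of these segments, \eqref{eq:good} follows.

Now set
\[
	\rho_i\coloneqq f_i(x^i)+\sum_{\varphi\text{ good for }i}\Gamma_i(\varphi)\ \ge\ 0.
\]
By~\eqref{eq:split}, every lift $x$ of a point $z$ that obeys the prescription satisfies
\begin{equation}\label{eq:slack}
	f_i(x)\ge\rho_i+\alpha_i(z)\qquad\text{for }i=1,\dots,k.
\end{equation}

\medskip\noindent\emph{Bounding the linear parts.}
Call a block \emph{free} if no form in $\Psi$ involves its variables.
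Each form involves at most six blocks, so at least $d-6\cdot4096k\ge3d/4$ blocks are free.
Each block shares a set $S_r$ with at most $15$ other blocks.
Therefore the free blocks can be partitioned into at most $16$ classes, none of which has two blocks in a common $S_r$.

Let $I$ be one of these classes, and let $p=\sum_{b\in I}p_b$ with $p_b\in P_b$.
Every form in $\Phi$ involves at most one block of $I$, so $p$ is feasible, and it is near.
All forms in $\Psi$ vanish at $p$.
Hence $p$ has a lift $x$ that agrees with $x^i$ on the groups of these forms.
Since $f_i$ is valid, \eqref{eq:split} and~\eqref{eq:good} yield
\[
	0\le f_i(x)\le f_i(x^i)+\alpha_i(p)+4\sum_{\varphi\notin\Psi}\Gamma_i(\varphi)\le\alpha_i(p)+64\rho_i.
\]
The same applies to $-p$, and so $|\alpha_i(p)|\le64\rho_i$.

Let $U$ be the set of all sums $\sum_{b\text{ free}}z_b$ with $z_b\in U_b$.
It has at least $2^{3md/4}$ elements.
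By Lemma~\ref{lem:sum}, and because $0\in P_b$, each of them is a sum of at most $16\cdot12\cdot4^m$ points $p$ as above.
Consequently,
\begin{equation}\label{eq:range}
	|\alpha_i(z)|\le2^{2m+14}\rho_i\qquad\text{for all }z\in U\text{ and }i=1,\dots,k.
\end{equation}

\medskip\noindent\emph{Finding the far point.}
We finish with a pigeonhole argument, as in Beck's partial coloring method~\cite{Beck}.
By~\eqref{eq:range}, the values of $\alpha_i$ on $U$ can be partitioned into at most $2^{2m+15}\le2^{3m}$ parts of diameter at most $\rho_i$.
On $U$, each $\ell_b$ takes values in $2^m\cdot\{0,\dots,2^m-1\}$, so each of the $d/2$ forms~(d) takes at most $2^{m+3}$ values.
Since $m\ge30$ and $k\le10^{-5}d$, we have
\[
	2^{3mk}\cdot2^{(m+3)d/2}\le2^{0.56\,md}<|U|.
\]
So there are distinct $z,z'\in U$ such that all forms~(d) vanish at $v\coloneqq z-z'$ and $|\alpha_i(v)|\le\rho_i$ for all $i$.

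The forms (b) and~(c) vanish at $v$ as well, and all entries of $v$ lie in $\{0,\pm1\}$.
Thus $|\varphi(v)|\le1$ for every $\varphi\in\Phi$, and in particular $v$ is feasible.
In a block where $z$ and $z'$ differ, the value of $v$ is a nonzero multiple of $2^m$, so $v$ is far.
A lift of $v$ has one, two, or three ones in each group, and we are free to choose their positions.
Hence $v$ has a lift $x$ that obeys the prescription.
This point is not in $X_{d,m}$, but~\eqref{eq:slack} shows that $f_i(x)\ge0$ for all $i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Choose $m$ as in~\eqref{eq:m}, and let $d\ge0$ be the largest multiple of $6$ with $240dm\le N$.
Suppose first that $d\ge d_0$.
Then $d\ge N/(480m)$ and $4|\Phi|\le N$, and we take $X\coloneqq X_{d,m}\times\{0,1\}^{N-4|\Phi|}$.
This set has an $\eps$-pair by Lemma~\ref{lem:pair}.
Fixing the additional coordinates and using Lemma~\ref{lem:many}, we obtain
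\[
	\dim(X)\ge\dim(X_{d,m})>10^{-5}d=\Omega\bigl(N/\log(1/\eps)\bigr).
\]
If $d<d_0$, then $N<240(d_0+6)m=O(\log(1/\eps))$.
In this case the set $\{x\in\{0,1\}^N:x_1=0\}$, which is described by a single valid function, has the required properties once $c_0$ is small enough.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AHHP}
H.~Aizenstein, T.~Heged\H{u}s, L.~Hellerstein, and L.~Pitt.
Complexity theoretic hardness results for query learning.
\emph{Computational Complexity}, 7, 1998.

\bibitem{AHS}
G.~Averkov, C.~Hojny, and M.~Schymura.
Computational aspects of relaxation complexity: possibilities and limitations.
arXiv:2105.12509, 2021.

\bibitem{Beck}
J.~Beck.
Roth's estimate of the discrepancy of integer sequences is nearly sharp.
\emph{Combinatorica}, 1, 1981.

\bibitem{BEHW}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Occam's razor.
\emph{Information Processing Letters}, 24, 1987.

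\bibitem{Erdos}
P.~Erd\H{o}s.
On circuits and subgraphs of chromatic graphs.
\emph{Mathematika}, 9, 1962.

\bibitem{Gallager}
R.~G. Gallager.
\emph{Low-Density Parity-Check Codes}.
MIT Press, 1963.

\bibitem{Han}
B.~Han.
Prescribing the shortest trade in a simple game.
arXiv:2612.39748, 2026.

\bibitem{HPRW}
L.~Hellerstein, K.~Pillaipakkamnatt, V.~Raghavan, and D.~Wilkins.
How many queries are needed to learn?
\emph{Journal of the ACM}, 43, 1996.

\bibitem{Jeroslow}
R.~G. Jeroslow.
On defining sets of vertices of the hypercube by linear inequalities.
\emph{Discrete Mathematics}, 11, 1975.

\bibitem{KW}
S.~Kober and S.~Weltge.
Improved lower bound on the dimension of the EU council's voting rules.
\emph{Optimization Letters}, 15, 2021.

\bibitem{KN}
S.~Kurz and S.~Napel.
Dimension of the Lisbon voting rules in the EU Council: a challenge and new world record.
\emph{Optimization Letters}, 10, 2016.

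\bibitem{LMS}
E.~Ley, M.~Merkert, and H.~Strautz.
Determining the dimension of the EU Council voting rule.
arXiv:2611.37353, 2026.

\bibitem{Lovasz}
L.~Lov\'asz.
On the ratio of optimal integral and fractional covers.
\emph{Discrete Mathematics}, 13, 1975.

\bibitem{Matousek}
J.~Matou\v{s}ek.
\emph{Using the Borsuk--Ulam Theorem}.
Springer, 2003.

\bibitem{Muroga}
S.~Muroga.
\emph{Threshold Logic and Its Applications}.
Wiley, 1971.

\bibitem{OKM}
M.~Olsen, S.~Kurz, and X.~Molinero.
On the construction of high dimensional simple games.
arXiv:1602.01581, 2016.

\bibitem{TZ}
A.~D. Taylor and W.~S. Zwicker.
\emph{Simple Games: Desirability Relations, Trading, Pseudoweightings}.
Princeton University Press, 1999.

\end{thebibliography}

\end{document}
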